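# CertCall: How to Use Many Prediction APIs Without Knowing How Their Errors Are Correlated

Claude

*Autonomous unpublished manuscript*

## Abstract

Paid prediction APIs differ in price and in the classes on which they are reliable. FrugalML exploits this with strategies that make at most two calls. We study strategies of unlimited depth and adaptivity, with no assumption on the dependence among the APIs. Given a class-wise response table for each API, our target is the smallest error that can be promised at budget $b$ on every market with those tables. For $L$ labels, we give a polynomial-time algorithm, CertCall, that attains $1+\varepsilon$ times this error at expected cost $O(\varepsilon^{-4}b\log L)$, up to an arbitrarily small error floor and polynomially many exceptional inputs over its lifetime. It uses no label feedback. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the logarithm is necessary, and so is learning from unlabeled traffic: without it, even a budget factor of $L^{1-\gamma}$ is unattainable. When only the calibration of each API's confidence is known, we show that a mixture of two threshold cascades attains the corresponding target error at cost $2.72\,b$.

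## 1 Introduction

A user of machine learning as a service (MLaaS) can buy the same prediction from many providers. Chen, Zaharia and Zou [1] showed that these services have different strengths on different classes. Their system, FrugalML, calls a base service and uses its label and score to decide whether to call one more. The general question behind their work is how to use a whole market, with as many calls as are worth their price.

The obstacle is dependence. Services can fail on the same inputs, so a strategy planned under independence can be badly wrong. Learning the dependence is also infeasible in general. A strategy with $n$ calls can compute any function of $n$ binary responses, and matching it can require $2^{\Omega(n)}$ labeled examples.

It is easy, however, to measure each service separately. We therefore ask: *what can be guaranteed from the services' individual tables, and can an efficient algorithm achieve it?*

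The answer has two sides. Computing a good strategy from the tables is intractable, even with almost $L$ times the budget. Yet an algorithm that corrects itself while serving unlabeled inputs needs only $O(\log L)$ times the budget. It maintains a tentative certificate of its own performance. Each input is either served as the certificate promises or exposes a flaw in it, and only polynomially many flaws can ever be exposed.

**Contributions.**

1. We give an efficient algorithm that competes with all adaptive strategies under worst-case dependence. It loses a factor $1+\varepsilon$ in error and $O(\varepsilon^{-4}\log L)$ in budget (Theorem 4). These factors do not depend on the number of services, their prices or their noise levels.
2. We prove that the logarithm is optimal, and that the budget factor becomes almost linear if nothing may be learned from earlier inputs (Theorem 5).
3. We prove that ordinary confidence cascades are minimax optimal, up to a factor $2.72$ in budget, when only calibration is known (Theorem 6).

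**Related Work.** **Model cascades:** FrugalGPT [2] searches over longer cascades, and Streeter [3] approximates the best cascade under decomposable accuracy constraints. Closest to Theorem 6 is [4], which finds the best sequence of models under worst-case dependence when success rates are known and a perfect checker verifies answers. We have no checker.

**Robust aggregation:** Decisions under known class-wise marginals and unknown dependence are studied by de Oliveira, Ishii and Lin [5], Mazzetto et al. [6], and Eban et al. [7]. All signals are free in these works. For two classes, the best single source is optimal [5, 6]. For many classes, the exact program of [6] has exponential size. We use the same uncertainty set and add prices and adaptive calls.

**Adaptive testing:** Logarithmic approximations are known for noiseless decision trees [8]. The guarantees for noisy tests in [9, 10, 11] assume conditional independence. Results for adversarial noise [12, 13] fix in advance how deviations from a hypothesis are measured. Here that measure must itself be optimized.

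**Techniques:** Lemma 1 is standard transport duality, also used in [5]. The replacement argument in Lemma 2 is related to randomized certificate complexity [14]. Our serving routine combines the certificate-and-halving idea [15] with multiplicative weights [16]. Using the ellipsoid method as a mistake-bounded learner follows [17], and Theorem 6 uses randomized doubling [18].

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$. Numerical inputs are rational.

**ML Tasks.** Each input has a hidden *group* $g\in[G]$, which determines its label $y(g)\in[L]$. The map $y$ is onto and $L\ge2$. By default the groups are the labels, so $G=L$. Finer groups let the user supply more information.

**MLaaS Market.** Service $k\in[K]$ has price $c_k\ge0$ and returns a response $x_k$ in a finite set $O_k$, such as a label with a quantized score. Repeated calls return the same response. We add a free service $0$ with a single possible response. The user knows the *tables*
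$$A_k(o,g)=\Pr[x_k=o,\ \text{group}=g],\qquad k=0,\dots,K,$$
which have $d$ entries in total. Let $\mathcal D$ be the set of all distributions of $(x,g)$ with these tables.

**Strategies.** A strategy $s$ is any randomized decision tree that calls services and then outputs a label. We write $\mathrm{err}(s;x,g)$ for its error probability and $\mathrm{cost}(s;x)$ for its expected spending on a given input. Their means under $D$ are $\mathrm{err}_D(s)$ and $\mathrm{cost}_D(s)$.

**Streams.** A stream of inputs is *consistent* if, conditional on the entire past, the next pair $(x,g)$ has a distribution in $\mathcal D$. The dependence may therefore change adversarially over time. The algorithm sees only the responses it pays for.

## 3 CertCall: Adaptive Calls under Unknown Dependence

We first define the benchmark. Proofs are in the appendix.

**Definition 1.** For a budget $b>0$,
$$\mathrm{OPT}(b)=\sup_{D\in\mathcal D}\ \min\{\mathrm{err}_D(s):\mathrm{cost}_D(s)\le b\}.$$

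No smaller error can be promised from the tables at budget $b$, even to a user who is later told $D$ and has unlimited computation.

**Remark 1.** Finer groups can only strengthen the benchmark. If the group records the true label and the response of service $i$, the tables determine the performance of every FrugalML strategy with base $i$. Then $\mathrm{OPT}(b)$ is at most the best error of such a strategy at budget $b$. If the group determines all responses, $\mathrm{OPT}(b)$ is the true optimum.

### 3.1 Additive Structure in the Optimal Strategy

A *penalty vector* $\phi\in\mathbb R^d$ assigns a number $\phi_k(o,g)$ to each table entry. It measures how strongly response $o$ counts against group $g$. Put
$$\Phi(x,g)=\sum_{k=0}^K\phi_k(x_k,g),\qquad \mathrm{val}(\phi)=\sum_{k,o,g}A_k(o,g)\phi_k(o,g).$$
Then $\mathbb E_D\Phi=\mathrm{val}(\phi)$ for every $D\in\mathcal D$. Fix $\varepsilon\in(0,1)$ and $\eta=\varepsilon/40$. For a guess $\alpha>0$ of $\mathrm{OPT}(b)$, set $\lambda=\eta\alpha/b$.

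**Lemma 1.** *If $\alpha\ge\mathrm{OPT}(b)$, there are a strategy $s$ and a vector $\phi\ge0$ with $\mathrm{val}(\phi)\le(1+\eta)\alpha$ such that*
$$\mathrm{err}(s;x,g)+\lambda\,\mathrm{cost}(s;x)\le\Phi(x,g)\quad\text{for all }x,g. \tag{1}$$
*Moreover, $\min_o\phi_k(o,g)=0$ for all $k\ge1$ and all $g$.*

The strategy in (1) may be exponentially large. The key step is to eliminate it. For distributions $\mu,\nu$ on groups and a scale $\beta>0$, define
$$h_k(z,o)=\sum_g\mu_g\min\{z,\phi_k(o,g)\}+\sum_g\nu_g\min\{z,\phi_k(o,g)/\beta\},$$
$$F(\phi;\mu,\nu,\beta)=\max_{a\in[L]}\mu(y^{-1}(a))+\max_{z\in Z_\beta}\sum_{k=0}^K\min_{o\in O_k}h_k(z_k,o), \tag{2}$$
where $Z_\beta=\{z\in[0,1]^{K+1}:\lambda\sum_kc_kz_k\le\beta\}$.

**Lemma 2.** *The vector $\phi$ of Lemma 1 satisfies $F(\phi;\mu,\nu,\beta)\ge1$ for all $\mu,\nu,\beta$.*

Informally, unless one label already dominates, some affordable set of call probabilities $z$ produces evidence whatever the services answer. Each inequality $F\ge1$ defines a convex set of penalty vectors and can be checked by a small linear program.

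### 3.2 An Efficient Algorithm

CertCall checks only the inequalities that it needs for the current input. Its subroutine Serve (Appendix B) either returns a label or raises an *alarm*. An alarm exhibits $\mu,\nu$ and $\beta\le H$ with $F<1$. Here
$$H=24/\eta^2,\qquad N=\lceil3\eta^{-2}\ln(12G^2)\rceil.$$

**Lemma 3.** *For every $\phi\ge0$, $\alpha\in(0,2]$ and input $(x,g)$, Serve$(\phi,\alpha)$ satisfies*
$$\lambda\,\mathbb E[\text{spending}]\le432N\big(\alpha+24\,\Phi(x,g)/\eta\big),$$
$$\Pr[\text{wrong label and no alarm}]\le(1+12\eta)\Phi(x,g)+\eta\alpha.$$

The lemma does not require $\phi$ to satisfy (1). It is therefore safe to use a tentative $\phi$ until an alarm occurs.

**Algorithm 1: CertCall.** *Input:* tables, prices, $b$, $\varepsilon$, and an error floor $\delta$. Initially $\alpha=\delta$.

1. Start the ellipsoid method with the ball of radius $(H+1)\sqrt d$ about the origin. Let $\phi$ always denote the current center.
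2. If $\phi$ violates $\phi\in[0,H+1]^d$ or $\mathrm{val}(\phi)\le(1+2\eta)\alpha$, cut with the violated constraint.
3. Otherwise, handle arriving inputs with Serve$(\phi,\alpha)$ until an alarm occurs. Give that input an arbitrary label, and cut with a hyperplane separating $\phi$ from the violated constraint $F\ge1$.
4. If that constraint is infeasible, or the ellipsoid's volume is below $(\eta\delta/(K+1))^d$, multiply $\alpha$ by $1+\eta$ and go to step 1. Otherwise go to step 2.

**Theorem 4.** *Let $b>0$ and $\varepsilon,\delta\in(0,1)$. On every consistent stream, CertCall has the following properties.*

1. *Its expected spending on each input is $O(\varepsilon^{-4}\,b\log G)$.*
2. *Each input is misclassified without an alarm with probability at most $(1+\varepsilon)\max\{\mathrm{OPT}(b),\delta\}$.*
3. *At most $R=O\big(\varepsilon^{-1}d^2\log^2\frac d{\varepsilon\delta}\big)$ inputs ever raise an alarm.*

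*Its expected time per input is polynomial in the instance size, $1/\varepsilon$ and $\log(1/\delta)$.*

In particular, the expected number of mistakes on $T$ inputs is at most $(1+\varepsilon)\max\{\mathrm{OPT}(b),\delta\}T+R$.

**Remark 2.** To obtain a fixed strategy for an i.i.d. source, run CertCall on $\lceil R/\delta\rceil$ unlabeled inputs and freeze the state of a uniformly random round. On that source, alarms then add at most $\delta$ to the expected error.

**Remark 3.** Estimated tables suffice. A total $\ell_1$ error of $\eta\delta/(H+1)$ changes $\mathrm{val}$ by at most $\eta\delta$ on the box. Using $1+3\eta$ in step 2 then keeps the true value below $(1+4\eta)\alpha$, which the proof allows. Polynomially many labeled examples give such estimates with high probability, and different services may be evaluated on different examples.

## 4 Limits, and When Cascades Suffice

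**Optimality of Theorem 4.** Call an algorithm *memoryless* if it labels each input using only the tables, prices, budget and its calls on that input.

**Theorem 5.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Neither of the following guarantees can be achieved in randomized polynomial time on all instances with $G=L$ sufficiently large.*

*(a) On every i.i.d. consistent stream and for every $\delta$: expected spending at most $\frac15b\ln L$ per input, and at most $2\max\{\mathrm{OPT}(b),\delta\}T+\mathrm{poly}(\text{size},1/\delta)$ expected mistakes on $T$ inputs.*

*(b) For a fixed $\gamma>0$, by a memoryless algorithm and under every $D\in\mathcal D$: cost at most $L^{1-\gamma}b$ and error at most $1.1\max\{\mathrm{OPT}(b),1/8\}$.*

**Confidence only.** Now suppose that no class-wise tables are available. Service $k$ returns a label and a calibrated uncertainty $u_k\in[0,\bar u]$, where $\bar u=1-1/L$. This means that, given $u_k$, the label is wrong with probability $u_k$. Only the finitely supported distribution of each $u_k$ is known. Let $\mathcal D^\circ$ be the set of markets consistent with this information, and define $\mathrm{OPT}^\circ(b)$ as in Definition 1.

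A *cascade* calls services in a fixed order and returns the first label whose uncertainty is at most that stage's threshold. Its last stage always accepts. A free uniform guess is allowed as a stage.

**Theorem 6.** *One can compute in polynomial time a mixture of at most two cascades that has error at most $\mathrm{OPT}^\circ(b)$ and cost at most $2.72\,b$ under every $D\in\mathcal D^\circ$.*

Thus, given calibration alone, voting, agreement checks and adaptive routing can improve the guaranteed cost by at most a small constant.

## 5 Conclusion and Open Problems

Individual response tables and unlabeled traffic suffice to use an entire API market nearly as well as the tables can guarantee. The optimal budget overhead for efficient algorithms is $\Theta(\log L)$ at fixed $\varepsilon$.

These results are theoretical. The constants in Theorem 4 are large, and the benchmark gives no credit for favorable dependence that the tables do not imply. The best dependence on $\varepsilon$ and the best constant in Theorem 6 remain open. So does the case in which a table is known for every pair of services.

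## Appendix A. Extra Notation

Put
$$m=K+1,\qquad n_i=i^2N,\qquad \kappa=\frac1{1-8\eta},\qquad \zeta=(1-\eta/m)^m.$$
Since $\eta\le1/40$, we have $\kappa\le1+10\eta$, and $\zeta=e^{-\eta'}$ with $\eta\le\eta'\le1.1\eta$. This choice of $\zeta$ keeps all weights below rational. Let $r_{\max}$ be the least integer with $2^{r_{\max}}\alpha\ge H$.

## Appendix B. Algorithm Subroutines

**Serving one input.** Serve draws fresh independent *tapes* $1,\dots,r_{\max}$. Tape $i$ consists of $mn_i$ independent pairs $(k,\xi)$, each uniform on $\{0,\dots,K\}\times(0,1)$.

In *stage* $r=1,\dots,r_{\max}$, it runs Phase$(2^{r-i}\alpha,i)$ for $i=1,\dots,r$. It stops as soon as a phase returns a label or raises an alarm. If every phase is inconclusive, it returns label 1. All scales used are at most $H$.

Tape $i$ is reused across scales. This prevents the error probabilities of the different scales from adding up.

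**Algorithm 2: Phase$(\beta,i)$.**

1. Set the counters $V_a$ for $a\in[L]$, and $U_g,W_g$ for $g\in[G]$, to zero.
2. For each pair $(k,\xi)$ on tape $i$, in order:
   - Set $\mu_g\propto\zeta^{V_{y(g)}+U_g}$ and $\nu_g\propto\zeta^{W_g}$.
   - If $F(\phi;\mu,\nu,\beta)<1$, raise an alarm. Otherwise take maximizers $a,z$ in (2), chosen by a fixed rule, and add $1/m$ to $V_a$.
   - If $\xi<z_k$, call service $k$. In that case, for every $g$, add 1 to $U_g$ if $\xi<\phi_k(x_k,g)$, and add 1 to $W_g$ if $\xi<\phi_k(x_k,g)/\beta$.
3. For each label $a$, set $\ell_a=\min_{g:y(g)=a}U_g/n_i$ and $q_a=\big(1-\kappa(\ell_a-\eta)^+\big)^+$.
4. If $\sum_aq_a\le1$, return label $a$ with probability $q_a$, giving any remaining probability to label 1. Otherwise the phase is inconclusive.

A phase is also abandoned as inconclusive just before a call that would take its own spending above $12\beta n_i/\lambda$. For this purpose repeated calls are charged again.

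**Computing cuts.** Each $h_k$ is jointly concave and piecewise linear in $(z,\phi)$. Thus $F$ is concave on $\mathbb R^d$, and it is the value of a polynomial-size linear program with $\phi$ on the right-hand side. An optimal dual solution gives an affine upper bound on $F$ that is tight at the current $\phi$. When $F<1$, this bound gives the cut, or proves infeasibility if it is constant.

## Appendix C. Missing Proofs

### C.1 Helpful Facts

Besides linear programming duality and the minimax theorem, we use four published results.

- **Ellipsoid method** [19, Chapter 3]. A central cut in $\mathbb R^d$ can be implemented with polynomial precision so that the new ellipsoid contains the retained half and its volume shrinks by a factor $e^{-\Omega(1/d)}$.
- **Set cover** [20]. For every constant $c<1$, approximating set cover on $n$ elements within $c\ln n$ is NP-hard.
- **Coloring gap** [21]. For every $\gamma>0$, it is NP-hard under randomized reductions to distinguish $n$-vertex graphs with independence number at most $n^\gamma$ from those with chromatic number at most $n^\gamma$.
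- **Strassen's theorem** [22, Theorem 4.A.5]. If bounded random variables $v,u$ satisfy $\mathbb E\min\{v,t\}\le\mathbb E\min\{u,t\}$ for all $t$, they have a coupling with $\mathbb E[v\mid u]\le u$.

### C.2 Proof of Lemma 1

For each $D\in\mathcal D$, some strategy has $\mathrm{err}_D+\lambda\,\mathrm{cost}_D\le\alpha+\lambda b=(1+\eta)\alpha$. There are finitely many deterministic trees without repeated calls, and $\mathcal D$ is a polytope. By the minimax theorem, one mixture $s$ of such trees satisfies the bound for all $D$.

Maximizing $\mathrm{err}_D(s)+\lambda\,\mathrm{cost}_D(s)$ over $\mathcal D$ is a linear program with one equality constraint per table entry. Its dual gives $\phi\in\mathbb R^d$ satisfying (1) with $\mathrm{val}(\phi)\le(1+\eta)\alpha$.

For each $k\ge1$ and $g$, subtract $\min_o\phi_k(o,g)$ from $\phi_k(\cdot,g)$ and add it to $\phi_0(\cdot,g)$. This preserves $\Phi$ and $\mathrm{val}$. Applying (1) at the minimizing responses shows that $\phi_0\ge0$. ∎

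### C.3 Proof of Lemma 2

Let $\rho_k$ range over distributions on $O_k$. The expression $\sum_k\mathbb E_{o\sim\rho_k}h_k(z_k,o)$ is continuous, concave in $z$ and linear in $(\rho_k)_k$. By the minimax theorem, it suffices to find, for each choice of the $\rho_k$, a point $z\in Z_\beta$ where it is at least $1-\max_a\mu(y^{-1}(a))$.

Draw the responses $x_k\sim\rho_k$ independently. Run $s$ on $x$, interrupting it just before any call that would take its spending above $\beta/\lambda$. Let $z_k$ be the probability that this run calls $k\ge1$, and put $z_0=1$. Then $z\in Z_\beta$. Let $p_\infty$ be the probability of interruption, and $p_a$ the probability of finishing with label $a$.

Fix $g$. Consider the following two pairs of an event $E$ and a number $\theta$:

- $E$ is "the run finishes with a label other than $y(g)$", and $\theta=1$;
- $E$ is "the run is interrupted", and $\theta=\beta$.

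In both cases, on any fixed response vector $x'$, the event has probability at most $\Phi(x',g)/\theta$. This follows from (1), with Markov's inequality in the second case.

Obtain $x'$ from $x$ as follows. For each $k\ge1$ with $\phi_k(x_k,g)>\theta z_k$, replace $x_k$ by a response with zero penalty for $g$. With the same random seed, the runs on $x$ and $x'$ agree unless the run on $x$ calls a replaced coordinate. Whether it calls $k$ is independent of $x_k$. Writing $\phi_k$ for $\phi_k(x_k,g)$, we get
$$
\begin{aligned}
\Pr[E\text{ on }x]&\le\frac{\mathbb E\,\Phi(x',g)}\theta+\sum_{k\ge1}z_k\Pr[\phi_k>\theta z_k]\\
&=\frac{\phi_0}\theta+\sum_{k\ge1}\mathbb E\min\{z_k,\phi_k/\theta\}.
\end{aligned}
$$
The left side is at most 1, so $\phi_0/\theta$ may be replaced by $\min\{z_0,\phi_0/\theta\}$. The two cases give
$$1-p_\infty-p_{y(g)}\le\sum_{k=0}^K\mathbb E\min\{z_k,\phi_k\},\qquad p_\infty\le\sum_{k=0}^K\mathbb E\min\{z_k,\phi_k/\beta\}.$$

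Average the first inequality over $g\sim\mu$ and the second over $g\sim\nu$, and add them. Since $\sum_g\mu_gp_{y(g)}\le\max_a\mu(y^{-1}(a))$, the claim follows. ∎

### C.4 Proof of Lemma 3

Fix the input $(x,g^*)$ and write $\Phi=\Phi(x,g^*)$. Apart from the final draw of a label, each phase is a function of its tape. We may therefore define its outcome whether or not Serve reaches it.

**Step 1: if $\beta\ge12\Phi/\eta$, Phase$(\beta,i)$ is inconclusive with probability at most $1/4$.**

Consider the phase without its spending cap. Define
$$S=\sum_{g,g'}\zeta^{V_{y(g)}+U_g+W_{g'}},$$
and set $S=0$ after an alarm. Initially $S=G^2$. The normalized terms of $S$ form the distribution $\mu\otimes\nu$.

In a step without an alarm, each exponent grows by some $t\in[0,3]$. Conditional on the earlier steps, the expected $\mu\otimes\nu$-average of $t$ is
$$\frac1m\Big(\mu(y^{-1}(a))+\sum_kh_k(z_k,x_k)\Big)\ge\frac Fm\ge\frac1m.$$
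On $[0,3]$ we have $\zeta^t\le1-\eta'(1-\frac32\eta')t$. Hence, at the end of the phase,
$$\mathbb ES\le G^2\exp\big(-\eta'(1-\tfrac32\eta')n_i\big).$$

Also $\mathbb EW_{g^*}\le n_i\Phi/\beta\le\eta n_i/12$, and the expected spending is at most $\beta n_i/\lambda$. Three applications of Markov's inequality show that, with probability at least $3/4$, all of the following hold:

- $S\le12G^2\exp(-\eta'(1-\frac32\eta')n_i)$;
- $W_{g^*}\le\eta n_i$;
- the spending cap is not exceeded.

Suppose they hold and no alarm occurs. Each term of $S$ is at most $S$, so for every $g$,
$$V_{y(g)}+U_g+W_{g^*}\ge(1-\tfrac32\eta')n_i-\frac{\ln(12G^2)}{\eta'}\ge(1-2\eta)n_i.$$
Therefore $\ell_a-\eta\ge1-4\eta-V_a/n_i$ for every label $a$. Note that $\sum_aV_a=n_i$.

Let $I=\{a:q_a>0\}$. If $|I|\le1$, the test in step 4 passes. Otherwise,
$$\sum_{a\in I}(\ell_a-\eta)^+\ge|I|(1-4\eta)-1\ge(|I|-1)(1-8\eta).$$
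Thus $\sum_aq_a\le|I|-(|I|-1)=1$, and the test passes again.

**Step 2: spending.** Let $J\ge0$ be the least integer with $2^J\alpha\ge12\Phi/\eta$. Then $2^J\alpha\le\alpha+24\Phi/\eta$. Stage $J+i$ contains Phase$(2^J\alpha,i)$, and these phases use independent tapes. By Step 1, for $J\le r\le r_{\max}$,
$$\Pr[\text{stages }1,\dots,r\text{ are all inconclusive}]\le4^{-(r-J)}. \tag{3}$$

By the caps, $\lambda$ times the spending in stage $r$ is at most
$$12N2^r\alpha\sum_{i\ge1}i^22^{-i}=72N2^r\alpha.$$
Hence
$$\lambda\,\mathbb E[\text{spending}]\le72N\alpha\Big(\sum_{r=1}^J2^r+\sum_{r>J}2^r4^{-(r-1-J)}\Big)\le432N2^J\alpha,$$
which gives the first claim.

**Step 3: error.** All phases are inconclusive with probability at most $2^{J-r_{\max}}$. This follows from (3) if $J\le r_{\max}$ and is trivial otherwise. Moreover,
$$2^{J-r_{\max}}\le(\alpha+24\Phi/\eta)/H\le\eta\alpha+\eta\Phi.$$

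Let $B_i$ be the number of pairs on tape $i$ with $\xi<\phi_k(x_k,g^*)$, divided by $n_i$. This is a scaled binomial variable with $\mathbb EB_i\le\Phi$ and $\mathrm{Var}\,B_i\le\Phi/n_i$. Every phase using tape $i$ has $\ell_{y(g^*)}\le B_i$, whatever its scale.

So, conditional on all tapes, the probability that a phase returns a wrong label is at most
$$\kappa\max_i(B_i-\eta)^+\le\kappa\Big(\Phi+\sum_i(B_i-\mathbb EB_i-\eta)^+\Big).$$
Since $(t-\eta)^+\le t^2/(4\eta)$, the last sum has expectation at most $\sum_i\Phi/(4\eta i^2N)\le\eta\Phi/2$. The total probability of an error without an alarm is therefore at most
$$\kappa(1+\eta/2)\Phi+\eta\Phi+\eta\alpha\le(1+12\eta)\Phi+\eta\alpha.\qquad∎$$

### C.5 Proof of Theorem 4

Suppose $\alpha\ge\mathrm{OPT}(b)$. Take the vector of Lemma 1 and cap its entries at $H$, obtaining $\phi^*$. Capping does not change $F$ for $\beta\le H$, so Lemma 2 still holds at those scales.

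The function $F$ is nondecreasing in $\phi$, and the table entries sum to $m$. Thus the cube $\phi^*+[0,\eta\delta/m]^d$ satisfies every constraint that Algorithm 1 can use. It stays inside the ellipsoid, so this $\alpha$ is never increased. Consequently, at all times,
$$\alpha\le(1+\eta)\max\{\mathrm{OPT}(b),\delta\}\le2.$$

There are $O(\eta^{-1}\log(2/\delta))$ guesses. Each allows $O(d^2\log\frac d{\eta\delta})$ cuts before the volume test triggers. This proves property 3.

The pair $(\phi,\alpha)$ used on an input is determined by the past. By consistency, the conditional mean of $\Phi(x,g)$ is $\mathrm{val}(\phi)\le(1+4\eta)\alpha$. Lemma 3 bounds the expected spending by
$$O\big(N\alpha/(\eta\lambda)\big)=O(Nb/\eta^2)=O(\varepsilon^{-4}b\log G).$$
It bounds the probability of an error without an alarm by
$$\big((1+12\eta)(1+4\eta)+\eta\big)\alpha\le(1+19\eta)\alpha\le(1+\varepsilon)\max\{\mathrm{OPT}(b),\delta\}.$$

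Finally, $r_{\max}=O(\log\frac1{\eta\delta})$, and Serve solves $O(mNr_{\max}^4)$ linear programs of polynomial size. The total number of ellipsoid steps is also polynomial. ∎

### C.6 Proof of Theorem 5

**(a)** Take a set cover instance $S_1,\dots,S_K\subseteq[n]$. The labels are $0,\dots,n$. Label 0 has probability $1/2$ and each other label has probability $1/(2n)$. Service $k$ costs 1. It returns the true label if that label lies in $S_k$, and 0 otherwise. The tables determine the distribution.

Let $b$ be the optimal cover size; the reduction tries all $K$ possibilities. Then $\mathrm{OPT}(b)=0$. With $\delta=1/(100n)$ and a polynomially large $T$, the assumed algorithm has average error at most $1/(20n)$. Simulate it up to a uniformly random round, and in that round present the all-zero response vector.

It outputs a nonzero label with probability at most $1/10$. If it outputs 0 and the called sets miss some element $u$, the same run errs on label $u$. This event therefore also has probability at most $1/10$.

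The expected number of calls on the all-zero vector is at most $\frac25b\ln L$. By Markov's inequality, with probability at least $3/10$ the calls form a cover of size at most $\frac45b\ln(n+1)$. Repetition contradicts the hardness of set cover.

**(b)** Apply the coloring gap with exponent $\gamma/3$. Take 100 copies of the graph and join all vertices in different copies. The resulting graph has $n$ vertices and minimum degree at least $0.99n$. Put $b=\lceil n^{\gamma/3}\rceil$. Either its independence number is at most $b$ (*Case I*), or its chromatic number is at most $100b$ (*Case II*).

*The market.* The labels are the vertices, with a uniform prior. A free *generalist* is correct with probability $3/4$ and otherwise returns a uniformly random wrong label.

For each pair $\{u,v\}$ there is also a *duel*, which returns $u$ or $v$ as the winner. If the true label is neither, the winner is uniform. If the true label is one of them, the table depends on the graph:

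- A duel on an edge is wrong with probability $1/(8n)$. These duels are free.
- A duel on a non-edge is never wrong. These duels cost 1.

The generalist shows that $\mathrm{OPT}(b)\le1/4$. In Case I, call all free duels. The labels that win all their free duels form an independent set. By a union bound, it contains the true label with probability at least $7/8$. A knockout tournament on this set costs at most $b$. Hence $\mathrm{OPT}(b)\le1/8$ in Case I.

*The test.* For an ordered adjacent pair $(u,v)$, define a response vector $x^{uv}$ as follows. Label $u$ wins all its duels, $v$ wins all its other duels, and the remaining duels go to the smaller index. The generalist says $v$.

Let $q$ be the probability that the algorithm outputs $u$ on $x^{uv}$, averaged over ordered adjacent pairs. We can estimate $q$ in polynomial time. We show that it separates the two cases.

We use one observation. Any nonnegative measure whose tables are entrywise at most the given tables extends to a member of $\mathcal D$. Indeed, for each label the residual tables have equal total mass, and we may couple them independently.

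*Case I.* Put mass $1/(4n^2)$ on each $(x^{uv},u)$. Conditional on label $u$, this uses total mass at most $1/4$, no wrong duel involving $u$, and mass at most $1/(4n)$ for each wrong answer of the generalist. So the measure extends to a member of $\mathcal D$. The error guarantee gives $0.99(1-q)/4\le1.1/8$, and thus $q\ge0.44$.

*Case II.* Fix a coloring with at most $100b$ colors. For a color class $I$, let $x^I$ be the duel outcomes in which members of $I$ beat non-members and all other duels go to the smaller index. For $u\in I$, modify $x^I$ so that $u$ wins all its duels, and call the result $x^{I,u}$. Only paid duels involving $u$ are modified.

Let $P$ draw a uniform label $u$, the duel outcomes $x^{I,u}$ for its class $I$, and a uniformly random wrong answer of the generalist. Consider the measure $P/4$ plus mass $1/(8n^2)$ on each $(x^{uv},v)$.

Conditional on a label, its total mass is at most $3/8$. The generalist's errors come only from $P/4$ and match its table. Duel errors come only from the second part, with mass $1/(8n)$ per incident edge. So this measure also extends to a member of $\mathcal D$.

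The algorithm's expected cost under $P$ is therefore at most $4n^{1-\gamma}b$. It makes more than $Q=\lceil400n^{1-\gamma}b\rceil$ paid calls with probability at most $0.01$.

Replace the generalist's answer in $P$ by an independent uniform label. This changes probabilities by at most $1/n$. Now fix that answer, the class $I$ and the algorithm's seed. To succeed on $x^{I,u}$ within $Q$ paid calls, $u$ must appear in one of the first $Q$ paid duels of the run on $x^I$, or be that run's output. At most $2Q+1$ labels per class qualify. The success probability under $P$ is thus at most
$$0.01+\frac1n+\frac{100b(2Q+1)}n\le0.02$$
for large $n$. The error guarantee now gives $0.98/4+0.99q/8\le1.1/4$, and thus $q\le0.25$.

Estimating $q$ distinguishes the two cases, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### C.7 Proof of Theorem 6

Sort the services by price. In this proof, service 0 is the free uniform guess, with $u_0=\bar u$. Consider cascades $0=k_0<k_1<\dots<k_p$ with thresholds $\tau_i$. Write $a_i=\Pr[u_{k_i}>\tau_i]$, so that $a_p=0$, and define
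$$
\begin{aligned}
\mathcal E&=\sum_{i\le p}\mathbb E\big[u_{k_i}\mathbf 1\{u_{k_i}\le\tau_i\}\big],\\
C&=\sum_{i<p}a_ic_{k_{i+1}},\\
C'&=\sum_{i<p}a_i(c_{k_{i+1}}-c_{k_i}).
\end{aligned}
$$
Under any dependence, the error is at most $\mathcal E$ and the cost is at most $C$.

Fix any $\lambda\ge0$. Steps 1–3 construct a cascade and a market on which every strategy has $\mathrm{err}+\lambda\,\mathrm{cost}\ge\mathcal E+\lambda C'$.

**Step 1: a difficulty variable.** Put $t_k=\lambda c_k$ and $f_0(t)=\min\{t,\bar u\}$. Define $f_k=f_{k-1}$ on $[0,t_k]$, and for $t\ge t_k$ define
$$f_k(t)=\min\big\{f_{k-1}(t),\ f_{k-1}(t_k)+\mathbb E\min\{u_k,t-t_k\}\big\}.$$
The two expressions in the minimum agree at $t_k$, so each update preserves concavity. Thus $f=f_K$ is concave and piecewise linear, has slopes in $[0,1]$, vanishes at 0 and is eventually constant. Hence $f(t)=\mathbb E\min\{U,t\}$ for some bounded random variable $U\ge0$.

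Unrolling the recursion gives a sequence $k_0<\dots<k_p$ with
$$\mathbb EU=f(\infty)=\sum_{i\le p}\mathbb E\min\{u_{k_i},\tau_i\}=\mathcal E+\lambda C',$$
where $\tau_i=t_{k_{i+1}}-t_{k_i}$ for $i<p$ and $\tau_p=\infty$. Moreover, $U_k=(U-t_k)^+$ satisfies, for all $t\ge0$,
$$\mathbb E\min\{U_k,t\}=f(t_k+t)-f(t_k)\le\mathbb E\min\{u_k,t\}. \tag{4}$$

**Step 2: valid error probabilities.** The variable $U_k$ may exceed $\bar u$, so we average its upper tail. Write $U$ as a nondecreasing function of a uniform $\omega\in(0,1)$, and let
$$\theta_k=\sup\{\theta\in[0,1):\mathbb E[U_k\mid\omega>\theta]\le\bar u\}.$$
The set contains 0 by (4), and $\theta_k$ is nondecreasing in $k$. So $\mathcal F_k=\sigma(\min\{\omega,\theta_k\})$ is a filtration, and $v_k=\mathbb E[U_k\mid\mathcal F_k]$ is a supermartingale. It equals $U_k\le\bar u$ for $\omega<\theta_k$, and it equals $\bar u$ for $\omega>\theta_k$.

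We claim that $\mathbb E\min\{v_k,t\}\le\mathbb E\min\{u_k,t\}$ for all $t$. If $\theta_k=1$, this is (4). Otherwise, let $w\le\bar u$ be the essential infimum of $U_k$ on $\{\omega>\theta_k\}$.

- For $t\le w$, the left side equals that of (4).
- For $t\ge\bar u$, the claim is $\mathbb EU_k\le\mathbb Eu_k$, which follows from (4).
- On $[w,\bar u]$, the left side is affine and the right side is concave, so the claim follows from the endpoints.

**Step 3: a hard market.** Let $\chi_k=1-v_k/\bar u$, a submartingale in $[0,1]$. Draw a uniform label $Z_0$. Let $Z_{k+1}$ copy $Z_k$ with probability $\chi_k/\mathbb E[\chi_{k+1}\mid\mathcal F_k]$, where $0/0=0$, and otherwise be a fresh uniform label. The true label copies $Z_K$ with probability $\chi_K$ and is otherwise fresh and uniform.

By backward induction, given $\mathcal F_k$ and $Z_0,\dots,Z_k$, all later copies occur with probability $\chi_k$. Hence $Z_k$ is a most likely label given this information, and its conditional error is $v_k$.

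By Strassen's theorem, we can generate $u_k$ from $v_k$ and fresh randomness so that $u_k$ has its required distribution and $\mathbb E[v_k\mid u_k]\le u_k$. Service $k$ reports $u_k$ and $Z_k$, except that it replaces $Z_k$ by a uniform label with the probability, depending on $u_k$, that raises its conditional error to exactly $u_k$. This market belongs to $\mathcal D^\circ$.

Take any strategy, and let $k^*$ be the largest index it calls, or 0 if it calls none. Let $\mathcal H_k$ be generated by $\mathcal F_k$, the labels $Z_0,\dots,Z_k$, the responses up to index $k$ and the strategy's seed. The event $\{k^*=k\}$ is $\mathcal H_k$-measurable, and so is the output on that event. On it, the conditional error is at least $v_k$, and $\lambda$ times the spending is at least $t_k$. Also
$$v_k+t_k\ge\mathbb E[U\mid\mathcal F_k]=\mathbb E[U\mid\mathcal H_k].$$
Summing over $k$ gives $\mathrm{err}+\lambda\,\mathrm{cost}\ge\mathbb EU$, as required.

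It follows that, for every $\lambda\ge0$, some cascade has $\mathcal E+\lambda C'\le\mathrm{OPT}^\circ(b)+\lambda b$. There are finitely many distinct cascades. By linear programming duality, some mixture has mean $\mathcal E\le\mathrm{OPT}^\circ(b)$ and mean $C'\le b$.

**Step 4: paying full prices.** Take a cascade in this mixture. Repeatedly delete any stage $i\ge1$ with $a_i\ge a_{i-1}$. This increases neither $\mathcal E$ nor $C'$. The $a_i$ now decrease, so $C'=\mathbb Ec_{k_I}$ for a random index $I$ with $\Pr[I>i]=a_i$.

Draw $\xi$ uniformly from $[0,1)$, and split the positive prices into brackets $(e^{j-1+\xi},e^{j+\xi}]$ for $j\in\mathbb Z$. Keep all free stages and the last stage in each bracket. This does not increase $\mathcal E$.

The new $C$ is the mean, over $I$, of the total price of the kept stages up to and including the first one at or after $I$. This total is zero if $c_{k_I}=0$. Otherwise it is at most $e/(e-1)$ times the top of the bracket containing $c_{k_I}$. The mean of that top over $\xi$ is $(e-1)c_{k_I}$. Hence the mean of $C$ is at most $eC'\le2.72\,C'$.

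**Step 5: computation.** Cascades are paths in an acyclic graph whose nodes are pairs of a service and a threshold. Only polynomially many thresholds are distinct, and both $\mathcal E$ and $C$ are additive along paths. Minimizing mean $\mathcal E$ subject to mean $C\le2.72\,b$ is therefore a polynomial-size flow program. By Step 4, its value is at most $\mathrm{OPT}^\circ(b)$.

Decompose an optimal flow into paths and re-optimize their weights. This last program has two constraints besides nonnegativity, so it has an optimal solution supported on at most two cascades. ∎
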